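# Exact Almost Sure Rates for the Applied Input in Adaptive Optimization with Dithers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimizing a plant with unknown parameters calls for probing, and probing keeps the applied input away from the optimum. With a dither of fixed size, Xie, Liang, Wang, Yin, and Chen obtained an almost sure squared error $O(\log k/k)$ for the computed input, but the applied input $v_k$ does not converge. This paper determines how fast it can converge. The plant is static and smooth, each output is linear in its own parameters, and the cost is strongly convex with an interior minimizer $u^*$. The regressor satisfies a constant-rank condition that does not require identifiability. For martingale difference noise with more than two moments and a known covariance bound $\Sigma$, we give an algorithm for which, almost surely,**
$$\limsup_{k\to\infty}\Big(\frac{k}{\log\log k}\Big)^{1/4}\|v_k-u^*\|_H\le 2\,(q\,g^\top\Sigma g)^{1/4}.$$
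**Here $H$ is the Hessian of the cost, $g\neq0$ is its gradient with respect to the output, and $q\ge1$ is the number of directions that need probing. Under Gaussian noise with covariance $\Sigma$, no algorithm does better outside a Lebesgue-null set of parameters. In the same sense, we find the exact trade-off between the errors of the applied and computed inputs at this rate.**

***Index Terms*—Adaptive optimization, dither, identification, law of the iterated logarithm, lower bound**

## I. Introduction

Many physical systems must be steered to their best operating point while their models are still being learned. The two tasks compete. An input that has settled shows the level of the output but not its slope, and the slope is needed to locate the optimum.

Xie et al. [1] addressed this conflict by adding a dither to a computed input $u_k$ and applying the sum $v_k$ to the plant. For noisy observations, a strongly convex cost, and regressors that the dither fully excites, their Theorem 4.1 gives $\|u_k-u^*\|^2=O(\log k/k)$ with probability one (w.p.1). The plant, however, runs at $v_k$, whose error never vanishes. Xie and Wang [2] later proposed decaying periodic dithers to remove this steady-state error. Both papers regard the trade-off between dither size and convergence speed as inherent in the problem. We ask what this trade-off is exactly, when all algorithms are allowed.

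Related work mostly concerns cumulative loss. Perturbations of size about $k^{-1/4}$ give square-root regret in pricing [3] and linear quadratic control [4], and the asymptotic distribution of one such controller is known [5]. The almost sure regret bounds of [6], [7] hold up to logarithmic factors. Gradina [8] found the sharp constant for the expected regret of a scalar model with a known horizon. Cumulative criteria tolerate occasional large probes, so they do not control each applied input. For zero-sum games, Fiegel et al. [9] showed that convergence of the played strategies limits learning, and derived lower bounds on $L^p$ rates. Laws of the iterated logarithm are classical for given stochastic approximation recursions [10], [11]. To our knowledge, the best almost sure rate of the applied input over all algorithms has not been determined.

The contributions of this paper, under the assumptions of Section II, are the following.

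1) We construct an algorithm whose applied input converges w.p.1 at the rate $(\log\log k/k)^{1/4}$, with an explicit constant.
2) For Gaussian noise and almost every parameter, we prove that no algorithm improves the rate or the constant.
3) In the same sense, we determine all attainable pairs of error constants for $v_k$ and $u_k$, at this rate and over a range of slower rates for $v_k$.
4) We remove the excitation requirement of [1]. For some plants this is necessary, since that requirement is incompatible with the optimal rate.

Several tools are borrowed. The algorithm uses central differences [12] and a Newton step with averaged Hessian estimates, as in [13]. The lower bound uses the Bayesian embedding of least squares [14], [15] and a log-determinant potential, as in [16]. The new step is to show that an algorithm must, at nearly all times, leave room for an error of iterated-logarithm size. Only the remaining room is available for probing, and this caps the growth of information.

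Section II states the problem. Section III presents the algorithm and its rates, and Section IV gives the matching lower bounds. Examples and conclusions follow in Sections V and VI. The longer proofs are collected in the Appendix.

## II. Problem Formulation

Consider the plant and the cost
$$x_k=\theta^\top\phi(v_k)+d_k,\qquad J(u,\theta)=f(u,\theta^\top\phi(u)).\tag{1}$$
The functions $\phi:\mathbb R^m\to\mathbb R^p$ and $f:\mathbb R^m\times\mathbb R^n\to\mathbb R$ are known, and $\theta\in\mathbb R^{p\times n}$ is unknown. With $D(u)\in\mathbb R^{p\times m}$ the Jacobian of $\phi$,
$$\nabla_uJ(u,\theta)=\nabla_uf(u,x)+D(u)^\top\theta\,\nabla_xf(u,x),\qquad x=\theta^\top\phi(u).\tag{2}$$
An *algorithm* chooses the applied input $v_k$ and the computed input $u_k$ as measurable functions of $x_1,\dots,x_{k-1}$ and an independent random seed. The optimum is sought in a known compact convex set $U\subset\mathbb R^m$. The applied input may leave $U$.

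*Assumption 2.1:* The functions $f$ and $\phi$ are $C^3$. The parameter belongs to the set $\Theta$ of all $\theta$ for which $\nabla_u^2J(\cdot,\theta)$ is positive definite on $U$ and the minimizer $u^*=u^*(\theta)$ over $U$ is an interior point.

By the implicit function theorem, $\Theta$ is open and $u^*(\cdot)$ is $C^2$.

*Assumption 2.2:* The noise $\{d_k,\mathcal F_k\}$ is a martingale difference sequence. For some positive definite $\Sigma$ and some $\beta>2$, w.p.1,
$$\mathbb E[d_kd_k^\top|\mathcal F_{k-1}]\le\Sigma,\qquad \sup_k\mathbb E[\|d_k\|^\beta|\mathcal F_{k-1}]<\infty.$$

Once the output at $u$ is known, the remaining uncertainty in (2) lies in the subspace
$$\mathcal E(u)=\{D(u)^\top c:\ c^\top\phi(u)=0\}.$$
Write $\|z\|_H^2=z^\top Hz$, and define
$$H=\nabla_u^2J(u^*,\theta),\quad g=\nabla_xf(u^*,\theta^\top\phi(u^*)),\quad s=\sqrt{g^\top\Sigma g},\quad q=\dim\mathcal E(u^*).$$

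*Assumption 2.3:* For all $u\in U$, $\phi(u)\ne0$ and $\dim\mathcal E(u)=q\ge1$.

*Remark 2.1:* For $\phi(u)\neq0$, the condition says that $[\phi(u),D(u)]$ has constant rank $q+1$. In the examples of [1] this rank is $p$, whereas here $p$ may be much larger. Any regressor satisfies Assumption 2.3, with $q=m$, after the functions $1,u^1,\dots,u^m$ are appended to it. A plant whose outputs share parameters can also be written in the form (1). Our upper bounds then apply, but our lower bounds treat the columns of $\theta$ as unrelated.

Let $L_k=\log\log\max(k,16)$. For $\alpha\in(0,1/4]$, put
$$\gamma=1-2\alpha,\qquad a_k=(L_k/k)^{\alpha},\qquad b_k=(L_k/k)^{\gamma/2}.$$
We measure an algorithm by
$$X=\limsup_{k\to\infty}\frac{\|v_k-u^*\|_H}{a_k},\qquad Y=\limsup_{k\to\infty}\frac{\|u_k-u^*\|_H}{b_k}.\tag{3}$$
The two scales coincide at $\alpha=1/4$. The results are expressed through the constant
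$$S=s\sqrt{2\gamma q},$$
which equals $s\sqrt q$ at $\alpha=1/4$.

Constants in $O(\cdot)$ may depend on $\theta$ and on the sample path. The symbol $\widetilde O(\cdot)$ also hides powers of the logarithm of time.

## III. Adaptive Optimization with Vanishing Dithers

Throughout this section, Assumptions 2.1–2.3 hold, and
$$\tfrac16<\alpha\le\tfrac14,\qquad\text{or}\qquad 0<\alpha\le\tfrac14\ \text{ and }\ p=q+1.\tag{4}$$

The algorithm works in epochs $t_i\le k<t_{i+1}$. Set $t_1=1$, $\ell_i=\log(i+2)$, $\mu_i=\ell_i^{-1/2}$, and
$$n_i=\Big\lceil\frac{\mu_it_i}{2q}\Big\rceil,\qquad n_i'=\Big\lceil\frac{n_i}{\ell_i}\Big\rceil,\qquad t_{i+1}=t_i+2qn_i+2m(m+1)n_i'.$$
Since $t_i\ge i$, these definitions give
$$\frac{t_{i+1}}{t_i}=1+(1+o(1))\mu_i,\qquad \log t_i\sim\frac{i}{\sqrt{\log i}},\qquad L_{t_i}\sim\ell_i.\tag{5}$$
The dither sizes are $\delta_i=\kappa_i(\ell_i/t_i)^\alpha$ and $\delta_i'=\delta_i/\ell_i$, with a gain $\kappa_i$ specified below.

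---

**Algorithm 1** Adaptive optimization with vanishing dithers

**Initialization:** Take $w_1\in U$ and $H_1=I$.

**In epoch $i$,** set $u_k=w_i$ and perform the following steps.

- **Dither.** By a fixed measurable rule, choose a basis $\xi_1,\dots,\xi_q$ of $H_i^{-1}\mathcal E(w_i)$ that is orthonormal for $\|\cdot\|_{H_i}$. Hold each input $w_i\pm\delta_i\xi_l$ for $n_i$ steps. Let $\phi_l^\pm$ be its regressor and $\bar x_l^\pm$ its average output.

- **Parameter estimate.** Form
$$F_i=\Big[\frac{\phi_1^++\phi_1^-}{2},\ \frac{\phi_1^+-\phi_1^-}{2\delta_i},\ \dots,\ \frac{\phi_q^+-\phi_q^-}{2\delta_i}\Big],$$
and form $M_i$ in the same way from the $\bar x_l^\pm$. Set $\theta_i^\top=M_iF_i^\dagger$, where $\dagger$ denotes the pseudoinverse.

- **Curvature estimate.** Let $\mathbf e_j$ be the coordinate vectors. For $1\le j\le j'\le m$, hold each of the four inputs $v=w_i+\delta_i'(\pm\mathbf e_j\pm\mathbf e_{j'})$ for $n_i'$ steps. Record $f^{\pm\pm}=f(v,\bar x)$, where $\bar x$ is the average output. Let $Q_i$ be the symmetric matrix with entries
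$$(Q_i)_{jj'}=\frac{f^{++}-f^{+-}-f^{-+}+f^{--}}{4\delta_i'^2}.$$
Obtain $H_{i+1}$ by clipping the eigenvalues of $(Q_1+\dots+Q_i)/i$ to $[\ell_{i+1}^{-1/4},\ell_{i+1}^{1/4}]$.

- **Input update.**
$$w_{i+1}=\arg\min_{w\in U}\Big\{\nabla_uJ(w_i,\theta_i)^\top(w-w_i)+\frac{\|w-w_i\|_{H_i}^2}{2\gamma\mu_i}\Big\}.\tag{6}$$

---

We use two gain rules. The *fixed gain* $\kappa_i=\kappa>0$ needs no knowledge of $\Sigma$. The *tuned gain* starts from $\kappa_1=1$ and sets
$$\kappa_{i+1}=\Big(q\,\|\nabla_xf(w_i,\theta_i^\top\phi(w_i))\|_\Sigma^2\Big)^{1/4},\quad\text{clipped to }[1/\ell_{i+1},\ell_{i+1}].$$
The three lemmas below hold for both rules.

### A. Analysis of the gradient estimate

The holding intervals of Algorithm 1 are deterministic. For such an interval $\mathcal I$, let $\zeta_{\mathcal I}=|\mathcal I|^{-1/2}\sum_{k\in\mathcal I}d_k$. Put $K_i=\lceil\ell_i^{3/4}\rceil$, and let $\mathcal H_i$ be the set of holding intervals in epochs $i-K_i+1,\dots,i$.

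*Lemma 3.1:* For each fixed $y\in\mathbb R^n$,
$$\limsup_{i\to\infty}\frac1{2\ell_i}\sum_{\mathcal I\in\mathcal H_i}(y^\top\zeta_{\mathcal I})^2\le y^\top\Sigma y\quad\text{w.p.1.}$$
In particular, $\sum_{\mathcal I\in\mathcal H_i}\|\zeta_{\mathcal I}\|^2=O(\ell_i)$ w.p.1.

Write $\zeta_{il}^\pm$ for the noise sum at the input $w_i\pm\delta_i\xi_l$. Let $g_i=\nabla_xf(w_i,\theta^\top\phi(w_i))$, and define
$$Z_i=\Big(\sum_{l,\pm}(g_i^\top\zeta_{il}^\pm)^2\Big)^{1/2},\qquad E_i=H_i^{-1}\big[\nabla_uJ(w_i,\theta_i)-\nabla_uJ(w_i,\theta)\big].$$
The estimate $\theta_i$ need not converge to $\theta$, but the gradient computed from it is accurate.

*Lemma 3.2:* There is $\omega>0$ such that, w.p.1,
$$\|E_i\|_{H_i}\le\frac{Z_i}{\delta_i\sqrt{2n_i}}+O(t_i^{-\gamma/2-\omega}),\qquad (\theta_i-\theta)^\top\phi(w_i)\to0.$$

### B. Convergence analysis of $u_k$ and $v_k$

*Lemma 3.3:* W.p.1, $w_i\to u^*$ and $H_i\to H$.

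*Theorem 3.1:* Let Assumptions 2.1–2.3 and (4) hold. For every $\theta\in\Theta$ and every fixed gain $\kappa>0$, Algorithm 1 satisfies, w.p.1,
$$Y\le\frac S\kappa,\qquad X\le\begin{cases}\kappa,&\alpha<1/4,\\ \kappa+S/\kappa,&\alpha=1/4.\end{cases}\tag{7}$$
If $\alpha=1/4$ and $g\ne0$, the tuned gain gives (7) with $\kappa=\sqrt S$. Hence
$$\limsup_{k\to\infty}\Big(\frac{k}{\log\log k}\Big)^{1/4}\|v_k-u^*\|_H\le2(q\,g^\top\Sigma g)^{1/4}\quad\text{w.p.1.}\tag{8}$$

The three lemmas and the theorem are proved in the Appendix.

*Remark 3.1:* The fixed dither of [1] corresponds to the excluded endpoint $\alpha=0$. For $\alpha>0$, our bound on $u_k$ is slower than the one in [1]. The next section shows that this loss is unavoidable when $v_k$ must converge at the rate $a_k$.

## IV. Lower Bounds for Arbitrary Algorithms

In this section Assumption 2.1 holds, the $d_k$ are independent $N(0,\Sigma)$ vectors with $\Sigma$ positive definite, and $\alpha\in(0,1/4]$. The algorithm is arbitrary, and Assumption 2.3 is not needed.

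### A. Analysis of the posterior distribution

Let $\theta$ be random, with independent $N(0,\Sigma)$ rows. This law has a positive density. By Fubini's theorem, an event of probability one under the joint law has probability one for Lebesgue-almost every fixed $\theta$.

For the analysis only, introduce side observations $\theta+\Xi_j$, $j\ge1$. The rows of the $\Xi_j$ are independent of each other and of everything else, with law $N\big(0,\Sigma/((j+1)^\gamma-j^\gamma)\big)$. Let $\mathcal G_k$ be generated by the seed and by $x_j$ and $\theta+\Xi_j$ for $j<k$. Both $u_k$ and $v_k$ are $\mathcal G_k$-measurable. Define
$$\hat\theta_k=\mathbb E[\theta|\mathcal G_k],\qquad \vartheta_k=\theta-\hat\theta_k,\qquad V_k=k^\gamma I+\sum_{j<k}\phi(v_j)\phi(v_j)^\top.$$
By Bayes' formula, given $\mathcal G_k$, the matrix $V_k^{1/2}\vartheta_k\Sigma^{-1/2}$ has independent standard normal entries. The same holds at bounded stopping times.

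Put $A=-H^{-1/2}D(u^*)^\top$. When $\hat\theta_k\in\Theta$, let $\hat u_k,\hat H_k,\hat g_k,\hat s_k,\hat A_k$ be the values of $u^*,H,g,s,A$ at $\hat\theta_k$. For a unit vector $y\in\mathbb R^m$, define $\sigma_k(y)\geq 0$ by
$$\sigma_k(y)^2=2L_k\operatorname{Var}(y^\top\hat A_k\vartheta_k\hat g_k|\mathcal G_k)=2L_k\hat s_k^2\,y^\top\hat A_kV_k^{-1}\hat A_k^\top y.$$

Fix $\bar X,\bar Y>0$ and $0<\varepsilon<\min(1/4,\bar Y)$, and consider the event
$$\Omega_0=\{\theta\in\Theta,\ s>0,\ q\ge1,\ X<\bar X,\ Y<\bar Y\}.$$
Let $z_k$ be the orthogonal projection of $H^{1/2}(v_k-u^*)$ onto the $q$-dimensional space $\mathcal S=H^{-1/2}\mathcal E(u^*)$. Define an operator on $\mathcal S$ and a scale by
$$W_k=k^\gamma I+\sum_{j<k}z_jz_j^\top,\qquad B_k=ka_k^2=\frac{L_k}{b_k^2}=k^\gamma L_k^{2\alpha}.$$

*Lemma 4.1:* W.p.1 on $\Omega_0$, we have $\hat\theta_k\to\theta$ and
$$\hat H_k^{1/2}(u^*-\hat u_k)=\hat A_k\vartheta_k\hat g_k+\widetilde O(k^{-1/2}).\tag{9}$$
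Moreover, uniformly over unit vectors $y,e\in\mathcal S$,
$$\sigma_k(y)^2\big(e^\top W_ke+o(B_k)\big)\ge2L_k\big(s^2(y^\top e)^2-o(1)\big).\tag{10}$$

Let $\psi_k\in\mathbb R^m$ be $\mathcal G_k$-measurable, and let $\rho_k>0$ be deterministic. Call a time $k$ *exposed* for $(\psi_k,\rho_k)$ if $\hat\theta_k\in\Theta$ and some unit vector $y$ satisfies
$$\sigma_k(y)>\varepsilon b_k,\qquad y^\top\hat H_k^{1/2}(\hat u_k-\psi_k)+(1-2\varepsilon)\sigma_k(y)>\rho_k.\tag{11}$$
At such a time, a posterior deviation slightly below the iterated-logarithm size would put $u^*$ farther than $\rho_k$ from $\psi_k$. A sequence that stays within $\rho_k$ of $u^*$ can take this risk only rarely.

*Lemma 4.2:* W.p.1 on $\Omega_0\cap\{\limsup_k\|\psi_k-u^*\|_H/\rho_k<1\}$,
$$\sum_{k\le T,\ k\text{ exposed}}\frac1k=O\big((\log T)^{1/(1+\varepsilon)}\big).$$

### B. The optimal rate and trade-off

*Theorem 4.1:* Let Assumption 2.1 hold, and let the $d_k$ be independent $N(0,\Sigma)$ vectors with $\Sigma$ positive definite. Fix $\alpha\in(0,1/4]$ and any algorithm. For Lebesgue-almost every $\theta\in\Theta$, the following statements hold w.p.1.

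1) If $\alpha<1/4$ and $X,Y<\infty$, then $XY\ge S$.
2) If $\alpha=1/4$ and $X<\infty$, then
$$X\ge2\sqrt S,\qquad Y\ge\frac{X-\sqrt{X^2-4S}}2.\tag{12}$$

The proofs of the two lemmas and the theorem are given in the Appendix.

*Corollary 4.1:* Suppose the hypotheses of Theorems 3.1 and 4.1 hold and $g\neq0$. The finite pairs $(X,Y)$ permitted by Theorem 4.1 are exactly those that dominate the bounds in (7) for some $\kappa>0$. In particular, for any algorithm, the parameters at which it beats (8) with positive probability form a null set.

*Proof:* For $\alpha<1/4$, the pairs $(\kappa,S/\kappa)$ trace the curve $XY=S$. For $\alpha=1/4$, the pairs $(\kappa+S/\kappa,S/\kappa)$ with $\kappa\ge\sqrt S$ trace the lower boundary of (12). The pairs with $\kappa<\sqrt S$ dominate its endpoint $(2\sqrt S,\sqrt S)$. ∎

*Remark 4.1:* An exceptional set is necessary, since the algorithm $v_k\equiv u^*(\theta_0)$ makes no error at $\theta_0$.

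*Remark 4.2:* The tuned algorithm assigns half of its error bound to the dither and half to the estimation error. As $v\to u^*$, the excess cost is $(\frac12+o(1))\|v-u^*\|_H^2$. Hence, among algorithms whose applied inputs converge to $u^*$, the optimal value in the sense of Corollary 4.1 is
$$\limsup_{k\to\infty}\sqrt{\frac{k}{\log\log k}}\,\big[J(v_k,\theta)-J(u^*,\theta)\big]=2\sqrt{q\,g^\top\Sigma g}.\tag{13}$$
The Hessian does not appear in this constant.

## V. Examples

We take $\Sigma=\sigma^2I$ and assume that $\theta\in\Theta$ and $g\ne0$.

*Example 1:* Consider the affine plant $x=Gu+c$ with $f=(\|u\|^2+\|x\|^2)/2$, as in the first simulation of [1]. Here $\phi=(1,u^\top)^\top$ and $q=m=p-1$. The optimality condition $u^*=-G^\top x^*$ gives $g=x^*=(I+GG^\top)^{-1}c$. The constant in (13) is
$$2\sigma\sqrt m\,\|(I+GG^\top)^{-1}c\|.$$
The trade-off is exact for every $\alpha\in(0,1/4]$.

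*Example 2:* The second simulation of [1] has the same cost, a scalar output, and $\phi=(e^{u^1},\dots,e^{u^m})^\top$ with $m\ge2$. The space $\mathcal E(u)$ consists of the vectors whose entries sum to zero. Thus $q=m-1=p-1$, and the constant in (13) is $2\sigma\sqrt{m-1}\,|x^*|$, where $x^*$ is the optimal output.

*Example 3:* Let $m=n=1$ and $\phi=(1,u,\dots,u^r)^\top$ with $r\ge3$. Testing the information matrix against the coefficient vector of $(u-u^*)^r$ gives
$$\lambda_{\min}\Big(\sum_{j\le k}\phi(v_j)\phi(v_j)^\top\Big)\le\sum_{j\le k}|v_j-u^*|^{2r}.$$
The excitation condition (34) of [1] requires the left side to diverge. It therefore rules out $v_k-u^*=O(k^{-a})$ for every $a>1/(2r)$. Since $q=1$, Theorem 3.1 gives the rate $(\log\log k/k)^{1/4}$ for every degree $r$, and the constant in (13) is $2\sigma|g|$. Every rate-optimal algorithm for this plant violates the excitation condition.

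## VI. Concluding Remarks

For smooth strongly convex problems of the form (1) with constant-rank regressors, we have found the best almost sure rate of the applied input, its constant, and its trade-off against the accuracy of the computed input. The upper bounds hold for martingale difference noise. The matching lower bounds hold for Gaussian noise and almost every parameter.

The results are asymptotic, and their lower-order terms may decay slowly. The exact constants remain open when several outputs share parameters, and when $\alpha\le1/6$ with $p>q+1$.

## VII. Appendix

We use the conditional Borel–Cantelli lemma [17]: for events $\mathcal A_i$ adapted to a filtration $\mathcal F_i$, up to a null set, infinitely many occur if and only if $\sum_i\mathbb P(\mathcal A_i|\mathcal F_{i-1})=\infty$. We also use Freedman's inequality [18]: a sum of martingale differences bounded by $R$, with total conditional variance at most $\sigma^2$, exceeds $x>0$ with probability at most $\exp(-x^2/(2\sigma^2+2Rx))$.

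**Proof of Lemma 3.1:** Let $y\ne0$, $\sigma^2=y^\top\Sigma y$, and $\eta_k=y^\top d_k$. Choose $r\in(1/\beta,1/2)$, so that $r(\beta-1)>1/2$. Let $\eta_k'$ be $\eta_k1_{\{|\eta_k|\le k^r\}}$ minus its conditional mean.

Since $\sum_kk^{-r\beta}<\infty$, we have $|\eta_k|\le k^r$ for all large $k$, w.p.1. The subtracted means are $O(k^{-r(\beta-1)})$. By (5), the times and the interval lengths in $\mathcal H_i$ are all $t_i^{1+o(1)}$. Hence replacing $\eta_k$ by $\eta_k'$ changes the vector $(y^\top\zeta_{\mathcal I})_{\mathcal I\in\mathcal H_i}$ by $o(1)$ in norm. Call the new vector $\zeta'$. Its dimension is $O(K_i)$.

For a fixed unit vector $e$, the variable $e^\top\zeta'$ is a sum of martingale differences. They are bounded by $t_i^{r-1/2+o(1)}$, and their total conditional variance is at most $\sigma^2$. For $\varepsilon\in(0,1)$ and large $i$, Freedman's inequality gives
$$\mathbb P\big(e^\top\zeta'>(1+\varepsilon)\sigma\sqrt{2\ell_i}\big)\le i^{-1-\varepsilon}.$$
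The unit sphere has an $\varepsilon$-net with $(3/\varepsilon)^{O(K_i)}=i^{o(1)}$ points. By a union bound and the Borel–Cantelli lemma, $\|\zeta'\|\le\frac{1+\varepsilon}{1-\varepsilon}\sigma\sqrt{2\ell_i}$ for all large $i$. Let $\varepsilon\to0$ along a sequence. The last assertion follows by taking coordinate vectors for $y$. ∎

**Proof of Lemma 3.2:** Call a term *negligible* if it is $O(t_i^{-\gamma/2-\omega})$ for some $\omega>0$. Write $\phi,D,\mathcal E$ for their values at $w_i$. Let $\Pi$ be the orthogonal projection onto $\phi^\perp$, and set $F^0=[\phi,D\xi_1,\dots,D\xi_q]$.

We first bound $(F^0)^\dagger$. Let $\xi=\sum_lc_l\xi_l$ with $\|c\|=1$. Then $H_i\xi\in\mathcal E$, $\xi^\top H_i\xi=1$, and $\|H_i\xi\|\le\ell_i^{1/8}$. Thus the orthogonal projection of $\xi$ onto $\mathcal E$ has length at least $\ell_i^{-1/8}$.

The row space of $\Pi D$ is $\mathcal E$. By constant rank and compactness, the nonzero singular values of $\Pi D$ are bounded below on $U$, and so is $\|\phi\|$. Therefore $\|\Pi D\xi\|\ge c_0\ell_i^{-1/8}$ for a constant $c_0>0$. Since $\Pi\phi=0$ and $\|\xi\|\le\ell_i^{1/8}$, it follows that $F^0$ has full column rank and $\|(F^0)^\dagger\|=\widetilde O(1)$.

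Taylor's formula gives $F_i=F^0+\widetilde O(t_i^{-2\alpha})$. For large $i$ we thus have $F_i^\dagger F_i=I$ and $\|F_i^\dagger\|=\widetilde O(1)$. Write $M_i=\theta^\top F_i+N_i$ with $N_i=[\nu_0,\dots,\nu_q]$. By Lemma 3.1,
$$\nu_0=\widetilde O(t_i^{-1/2}),\qquad \nu_l=\frac{\zeta_{il}^+-\zeta_{il}^-}{2\delta_i\sqrt{n_i}}=\widetilde O(t_i^{-\gamma/2}),\quad 1\le l\le q.$$

The error $\tilde\theta=\theta_i-\theta$ satisfies
$$\tilde\theta^\top=\theta^\top(F_iF_i^\dagger-I)+N_iF_i^\dagger,\qquad \tilde\theta^\top F_i=N_i.$$
Hence $\tilde\theta=O(1)$ in general, and $\tilde\theta=\widetilde O(t_i^{-\gamma/2})$ when $p=q+1$. Also, $2\alpha>\gamma/2$ when $\alpha>1/6$. In both cases of (4), therefore, $\tilde\theta^\top(F_i-F^0)$ is negligible. Since $\gamma<1$, so are $\tilde\theta^\top\phi$ and $\tilde\theta^\top D\xi_l-\nu_l$.

By (2), $H_iE_i$ equals $D^\top\Pi\tilde\theta g_i$ up to a negligible term. The latter vector lies in $\mathcal E$, and $H_i^{-1}e=\sum_l\xi_l\xi_l^\top e$ for every $e\in\mathcal E$. Consequently
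$$E_i=\sum_{l=1}^q(g_i^\top\nu_l)\,\xi_l+\text{a negligible term}.$$
Orthonormality and the inequality $(a-b)^2\le2a^2+2b^2$ give the stated bound. ∎

**Proof of Lemma 3.3:** Write $J(u)=J(u,\theta)$. For large $i$, the matrix $H_i/(\gamma\mu_i)\ge\ell_i^{1/4}I$ dominates $\nabla^2J$ on $U$. By Taylor's formula and (6), every $w\in U$ satisfies
$$J(w_{i+1})\le J(w_i)+\nabla J(w_i)^\top(w-w_i)+\frac{\|w-w_i\|_{H_i}^2}{2\gamma\mu_i}+\operatorname{diam}(U)\,\|H_iE_i\|.$$
The last term is $\widetilde O(t_i^{-\gamma/2})$ by Lemmas 3.1 and 3.2. Take $w=w_i+(u^*-w_i)/\ell_i$. Convexity gives
$$J(w_{i+1})-J(u^*)\le(1-1/\ell_i)\big[J(w_i)-J(u^*)\big]+O(\ell_i^{-5/4}).$$
Since $\sum_i1/\ell_i=\infty$, we obtain $J(w_i)\to J(u^*)$, and so $w_i\to u^*$.

At an input $v$ of the curvature step, the average noise is $\bar d=\widetilde O(t_i^{-1/2})$. Hence
$$f(v,\bar x)=J(v)+\nabla_xf(v,\theta^\top\phi(v))^\top\bar d+\widetilde O(t_i^{-1}).$$
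Because $\delta_i'\to0$ and $\delta_i'^{-2}=\widetilde O(t_i^{2\alpha})$, this yields
$$Q_i=\nabla^2J(w_i)+R_i+o(1),$$
where $R_i$ collects the terms linear in the noise.

All inputs of an epoch are fixed at its start, so $\mathbb E[R_i|\mathcal F_{t_i-1}]=0$. The curvature inputs lie in a deterministic bounded set. Since $\alpha\le1/4$,
$$\mathbb E[\|R_i\|^2|\mathcal F_{t_i-1}]\le\frac{C}{n_i'\delta_i'^4}\le C'\ell_i^{10}$$
with deterministic constants $C,C'$. Thus the martingale $\sum_iR_i/i$ is bounded in $L^2$ and converges w.p.1. Kronecker's lemma gives $(R_1+\dots+R_i)/i\to0$. The averages of the $Q_i$ therefore converge to $H$, and the clipping is eventually inactive. ∎

**Proof of Theorem 3.1:** By Lemmas 3.2 and 3.3, the tuned gain converges to $(qs^2)^{1/4}$ when $g\ne0$. It therefore suffices to treat gains with $\kappa_i\to\kappa>0$.

Since $g_i\to g$, both parts of Lemma 3.1 together give
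$$\sum_{i-K_i<j\le i}Z_j^2\le(2s^2+o(1))\ell_i.\tag{14}$$
Since $w_i$ converges to an interior point, the constraint in (6) is eventually inactive. Then
$$w_{i+1}-u^*=w_i-u^*-\gamma\mu_iH_i^{-1}\nabla J(w_i)-\gamma\mu_iE_i,$$
and $H_i^{-1}\nabla J(w_i)=(I+o(1))(w_i-u^*)$.

Put $r_i=(\ell_i/t_i)^{\gamma/2}$ and $h_i=\|w_i-u^*\|_H/r_i$. By (5),
$$\frac{r_i}{r_{i+1}}=1+\Big(\frac\gamma2+o(1)\Big)\mu_i,\qquad r_i\delta_i\sqrt{2n_i}\sim\kappa\sqrt{\mu_i\ell_i/q}.$$
Lemma 3.2 now yields
$$h_{i+1}\le\Big(1-\Big(\frac\gamma2-o(1)\Big)\mu_i\Big)h_i+(1+o(1))\frac{\gamma\sqrt q}{\kappa}\sqrt{\frac{\mu_i}{\ell_i}}\,Z_i+o(\mu_i).$$
Fix $\varepsilon\in(0,1)$, and set
$$\lambda_i=\frac{(1-\varepsilon)\gamma\mu_i}2,\qquad C_\varepsilon=\frac{1+\varepsilon}{\kappa}\sqrt{\frac{2\gamma q}{1-\varepsilon}}.$$
For all large $i$,
$$h_{i+1}\le(1-\lambda_i)h_i+C_\varepsilon\sqrt{\lambda_i/\ell_i}\,Z_i+\varepsilon\lambda_i.\tag{15}$$

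As $Z_i=O(\sqrt{\ell_i})$ and $\lambda_i$ decreases, induction gives $h_i=O(\lambda_i^{-1/2})=O(\ell_i^{1/4})$. Now iterate (15) over $i-K_i<j\le i$. On this range $\lambda_j\ge\lambda_i$, and $\lambda_j/\ell_j\sim\lambda_i/\ell_i$ uniformly. We obtain
$$h_{i+1}\le O(\ell_i^{1/4})e^{-\lambda_iK_i}+(C_\varepsilon+o(1))\sqrt{\frac{\lambda_i}{\ell_i}}\sum_{i-K_i<j\le i}(1-\lambda_i)^{i-j}Z_j+\varepsilon.$$
The first term tends to zero, because $\lambda_iK_i$ has order $\ell_i^{1/4}$. By the Cauchy–Schwarz inequality and (14), the sum is at most
$$\Big(\frac{(2s^2+o(1))\ell_i}{\lambda_i(2-\lambda_i)}\Big)^{1/2}.$$
Hence $\limsup_ih_i\le C_\varepsilon s+\varepsilon$. Since $b_k\sim r_i$ throughout epoch $i$, letting $\varepsilon\to0$ gives $Y\le S/\kappa$.

Finally, $H_i\to H$ and $\delta_i'=o(\delta_i)$ imply $\|v_k-u_k\|_H\le(\kappa+o(1))a_k$. We have $b_k=o(a_k)$ for $\alpha<1/4$ and $b_k=a_k$ for $\alpha=1/4$. The triangle inequality gives the bound on $X$. ∎

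**Proof of Lemma 4.1:** Gaussian tail bounds and the Borel–Cantelli lemma give $\|V_k^{1/2}\vartheta_k\|^2=O(\log k)$. Hence $\vartheta_k=\widetilde O(k^{-\gamma/2})$, and on $\Omega_0$ we have $\hat\theta_k\in\Theta$ for all large $k$.

On $\Omega_0$, $v_j-u^*=O(a_j)$, and $\sum_{j<k}a_j^2=O(B_k)$. Therefore
$$(k-1)\|\vartheta_k^\top\phi(u^*)\|^2\le2\sum_{j<k}\|\vartheta_k^\top\phi(v_j)\|^2+O(\|\vartheta_k\|^2B_k)=\widetilde O(1).$$
Differentiating $\nabla_uJ(u^*(\theta),\theta)=0$ and using (2), we get
$$H^{1/2}(u^*-\hat u_k)=A\vartheta_kg+O\big(\|\vartheta_k^\top\phi(u^*)\|+\|\vartheta_k\|^2\big).$$
The quantities $H^{1/2},A,g$ are locally Lipschitz in $\theta$, so replacing them by their estimates adds $O(\|\vartheta_k\|^2)$. Since $\gamma\ge1/2$, this proves (9).

For a unit vector $e\in\mathcal S$, choose $c$, depending linearly on $e$, such that $c^\top\phi(u^*)=0$ and $Ac=e$. Then
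$$c^\top\phi(v_j)=-e^\top z_j+O(a_j^2).$$
Both $k^\gamma$ and $\sum_{j<k}a_j^3$ are $o(B_k)$. Hence $c^\top V_kc=e^\top W_ke+o(B_k)$, uniformly in $e$. The Cauchy–Schwarz inequality gives
$$\sigma_k(y)^2\,c^\top V_kc\ge2L_k\hat s_k^2(y^\top\hat A_kc)^2.$$
Since $\hat s_k\to s$ and $\hat A_k\to A$, (10) follows. ∎

**Proof of Lemma 4.2:** Let $T_i=\lceil\exp(i^{1+\varepsilon})\rceil$. Call $i$ *active* if $[T_i,T_{i+1})$ contains an exposed time. Let $\tau_i$ be the first such time, and put $\tau_i=T_{i+1}$ if there is none. Then $\tau_i$ is a bounded stopping time, and activity of $i$ is $\mathcal G_{\tau_i}$-measurable.

For active $i$, take the first vector $y_i$ that satisfies (11) at $k=\tau_i$ from a fixed countable dense set of unit vectors. Define
$$G_i=\frac{\sqrt{2L_k}\;y_i^\top\hat A_k\vartheta_k\hat g_k}{\sigma_k(y_i)},\qquad k=\tau_i.$$
Given $\mathcal G_{\tau_i}$, this variable is standard normal. Given $\mathcal G_{T_{i+2}}$, it is normal with some mean $m_i$ and standard deviation $\eta_i$. Since $\sigma_k(y_i)>\varepsilon b_k$ and $V_{T_{i+2}}\ge T_{i+2}^\gamma I$, on $\Omega_0$ we have
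$$\eta_i^2=O\big(B_{T_{i+1}}T_{i+2}^{-\gamma}\big)\to0.$$

Put $c_i=\sqrt{2(1-2\varepsilon)\log i}$ and
$$\mathcal A_i=\big\{i\text{ is active and }\mathbb P(G_i>c_i|\mathcal G_{T_{i+2}})\ge i^{-2}\big\}.$$
For large active $i$, the lower bound on the Gaussian tail and the tower property give
$$2i^{\varepsilon-1}\le\mathbb P(G_i>c_i|\mathcal G_{\tau_i})\le\mathbb P(\mathcal A_i|\mathcal G_{\tau_i})+i^{-2}.$$
Also $\mathcal A_i\in\mathcal G_{\tau_{i+2}}$. Apply the conditional Borel–Cantelli lemma separately to even and odd $i$. It shows that infinitely many $\mathcal A_i$ occur, w.p.1 on the event
$$\sum_{i\text{ active}}i^{\varepsilon-1}=\infty.\tag{16}$$

On $\mathcal A_i$, the upper bound on the Gaussian tail forces $m_i\ge c_i-2\eta_i\sqrt{\log i}$. By the ordinary Borel–Cantelli lemma, $|G_i-m_i|\le2\eta_i\sqrt{\log i}$ for all large active $i$. Moreover, $L_{\tau_i}\sim(1+\varepsilon)\log i$. On $\Omega_0$, (16) therefore implies that, along infinitely many active $i$,
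$$\frac{G_i}{\sqrt{2L_{\tau_i}}}\ge\sqrt{\frac{1-2\varepsilon}{1+\varepsilon}}-o(1).$$

The square root is larger than $1-2\varepsilon$, and the remainder in (9) is $o(b_k)$ because $\gamma<1$. Thus, for infinitely many $k=\tau_i$,
$$y_i^\top\hat H_k^{1/2}(u^*-\hat u_k)\ge(1-2\varepsilon)\sigma_k(y_i).$$
Together with (11), this gives $\|u^*-\psi_k\|_{\hat H_k}>\rho_k$ infinitely often. As $\hat H_k\to H$, that is impossible on the event in the lemma. So the series in (16) converges there.

The $i$th window contributes $O(i^\varepsilon)$ to $\sum_k1/k$, and
$$\sum_{i\le N,\ i\text{ active}}i^\varepsilon\le N\sum_{i\text{ active}}i^{\varepsilon-1}=O(N).$$
Only windows with $i\le(\log T)^{1/(1+\varepsilon)}$ meet $[1,T]$, which proves the lemma. ∎

**Proof of Theorem 4.1:** There is nothing to prove when $S=0$. Let $\chi=1$ if $\alpha=1/4$ and $\chi=0$ otherwise. For $X,Y\ge0$, define the continuous function
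$$\Phi(X,Y)=\max\{x'y':\ x'\ge0,\ 0\le y'\le Y,\ x'+\chi y'\le X\}.$$
We will show that, w.p.1 on $\Omega_0$,
$$\bar\Phi:=\frac{\Phi(\bar X+\varepsilon,\bar Y)}{1-2\varepsilon}\ge S.\tag{17}$$

*Step 1: Most times are regular.* Call $k$ *regular* if it is exposed for neither $(v_k,\bar Xa_k)$ nor $(u_k,\bar Yb_k)$, and
$$\|\vartheta_k\|\le L_k^{1/8}k^{-\gamma/2}.\tag{18}$$
Since $V_k\ge k^\gamma I$, Markov's inequality for the sixteenth moment shows that (18) fails with probability $O(L_k^{-2})$. Hence
$$\sum_{k\ge2}\frac{\sqrt{L_k}}{k\log k}\,1_{\{(18)\text{ fails}\}}$$
has finite expectation. Kronecker's lemma and Lemma 4.2 then give
$$\sum_{k\le T,\ k\text{ not regular}}\frac{\sqrt{L_k}}k=o(\log T).\tag{19}$$

*Step 2: Information available at a regular time.* Let $k$ be large and regular. For any unit vector $y$, one of $\pm y$ makes $y^\top\hat H_k^{1/2}(\hat u_k-u_k)$ nonnegative. Since $k$ is not exposed for $(u_k,\bar Yb_k)$ and $\varepsilon<\bar Y$,
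$$(1-2\varepsilon)\sigma_k(y)\le\bar Yb_k.\tag{20}$$
Taking $y=e$ in (10) gives $W_k\ge c_0B_kI$ for some $c_0>0$. We also have $\|W_k\|=O(B_k)$, so the condition number of $W_k$ is bounded along regular times.

For a unit vector $y\in\mathcal S$, now take $e=W_k^{-1}y/\|W_k^{-1}y\|$ in (10). Then $y^\top e$ is bounded away from zero, and $(y^\top e)^2/(e^\top W_ke)=y^\top W_k^{-1}y$. It follows that
$$\sigma_k(y)^2\ge(2-o(1))\,s^2L_k\,y^\top W_k^{-1}y.\tag{21}$$

*Step 3: Information gained at a regular time.* Suppose $z_k\ne0$, and take $y=-z_k/\|z_k\|$. By (18) and $\gamma\ge1/2$, we have $\hat u_k-u^*=o(b_k)$. Since $b_k\le a_k$ for large $k$,
$$y^\top\hat H_k^{1/2}(\hat u_k-v_k)=\|z_k\|+o(a_k).$$
We claim that
$$\|z_k\|+(1-2\varepsilon)\sigma_k(y)\le(\bar X+\varepsilon)a_k.\tag{22}$$
If $\sigma_k(y)>\varepsilon b_k$, this holds because $k$ is not exposed for $(v_k,\bar Xa_k)$. Otherwise it follows from $\|z_k\|\le\bar Xa_k$.

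By (20), (22), and the definition of $\Phi$,
$$\|z_k\|\,\sigma_k(y)\le\bar\Phi\,a_kb_k=\bar\Phi\sqrt{L_k/k}.$$
Combining this with (21) gives
$$z_k^\top W_k^{-1}z_k\le\frac{\bar\Phi^2+o(1)}{2s^2k}.\tag{23}$$
This bound is trivial when $z_k=0$.

*Step 4: Summation.* By concavity of $\log\det$,
$$\log\det W_{k+1}-\log\det W_k\le z_k^\top W_k^{-1}z_k+\gamma k^{\gamma-1}\operatorname{tr}W_k^{-1}.$$
At regular times the last term is $O(k^{\gamma-1}/B_k)=o(1/k)$. At all times the right side is $O(\sqrt{L_k}/k)$, because $W_k\ge k^\gamma I$ and $z_k=O(a_k)$. Summing over $k<T$ and using (19) and (23), we find
$$q\gamma\log T\le\log\det W_T\le\Big(\frac{\bar\Phi^2}{2s^2}+o(1)\Big)\log T.$$
Thus $\bar\Phi^2\ge2\gamma qs^2=S^2$, which is (17).

Apply (17) for all rational $\bar X,\bar Y,\varepsilon$. By continuity, $\Phi(X,Y)\ge S$ w.p.1 on $\{\theta\in\Theta,\ X,Y<\infty\}$.

For $\alpha<1/4$ we have $\Phi(X,Y)=XY$, which proves the first statement. For $\alpha=1/4$, some $y'\in[0,Y]$ satisfies $y'(X-y')\ge S$, and this gives (12). To cover the case $Y=\infty$, apply the result to the algorithm that reports $u_k=v_k$. This gives $X^2/4\ge S$, and the bound on $Y$ is trivial.

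Fubini's theorem transfers these statements to Lebesgue-almost every $\theta\in\Theta$. ∎
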